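# Sharp Limits on the Number of Equations for the Feasible Graphical Lasso Estimator in Bounded-Degree SUR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the number of equations $N$ in a seemingly unrelated regression (SUR) model can grow with the sample size $T$ before the feasible graphical lasso (FGLasso) estimator of Tan, Chiong and Moon ceases to match generalized least squares (GLS). We assume a well-conditioned, incoherent precision matrix of bounded degree, bounded regressors, i.i.d. sub-Gaussian error vectors, $N$ at most polynomial in $T$, and a polynomially small penalty that is large enough to exclude false edges. On this class, FGLasso is asymptotically equivalent to GLS for every unit contrast if and only if $N/T\to0$. If the errors are symmetric or every equation has an intercept, the necessary and sufficient condition is $N/T^2\to0$. Gaussian errors need neither condition. Both lower bounds hold for every feasible GLS estimator whose weights are a function of the residual covariances on the true graph. We also construct a model in the class in which the FGLasso estimate of a single coefficient is inconsistent when $N=T^{2+\eta}$, although the graph is recovered exactly and the estimated precision matrix is consistent in operator norm.

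## 1. Introduction

A SUR model links $N$ regression equations, each observed for $T$ periods, through the covariance matrix $\Sigma$ of their errors. The GLS estimator weights the equations by $\Omega=\Sigma^{-1}$. The feasible version of Zellner (1962) inverts the covariance matrix of the ordinary least squares (OLS) residuals, which is impossible when $N>T$.

Tan, Chiong and Moon (2018), henceforth TCM, instead estimate a sparse $\Omega$ by the graphical lasso. For bounded degree and bounded regressors, the proof of their Proposition 3.1 arrives at

$$
\sqrt T\,\|\widehat\beta_{FGLasso}-\widehat\beta_{GLS}\|_\infty=O_p\Big(\frac{\sqrt N\log N}{\sqrt T}\Big).\tag{1}
$$

Their Theorem 3.1 states that every unit contrast has the GLS limit distribution when this rate tends to zero. That condition excludes $N>T$, the case that motivates the estimator. The factor $\sqrt N$ enters through an inequality between matrix norms, while the error of the estimated weights depends on $N$ only logarithmically. One might therefore expect the factor to be removable.

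It is known that estimated weights can cause a bias through third moments (Altonji and Segal, 1996; Newey and Smith, 2004), and that Zellner's estimator is unbiased under symmetric errors (Kakwani, 1967). The closest earlier work is Bai, Choi and Liao (2021, Section 2.3). They observe that feasible GLS for a pooled panel coefficient needs $N=o(T)$ under asymmetric errors, even with diagonal weights. Their observation concerns a particular estimator of a coefficient shared by all equations. Fan, Han, Pan and Jiang (2020) study large SUR systems with a sparse covariance matrix.

We obtain three results, all under Assumptions 2.1–2.3 below. The first is the growth condition under which FGLasso matches GLS for every unit contrast throughout a class of models.

| Class of models | Condition | Status |
|---|---|---|
| Sub-Gaussian errors | $N/T\to0$ | necessary and sufficient |
| Symmetric errors, or an intercept in every equation | $N/T^2\to0$ | necessary and sufficient |
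| Gaussian errors | any polynomial $N$ | sufficient |

In the first row, only the logarithm can be removed from the condition of TCM. The second row justifies the estimator far into the range $N>T$. It also shows that symmetry, which removes the bias, leaves a second barrier at $N\asymp T^2$.

Second, both barriers apply to every weight matrix computed from the residual covariances on the true graph, even if the graph is known.

Third, the exponent $1/2$ in (1) cannot be replaced by a smaller universal constant, even for one coefficient of one equation. In our example both $\Sigma$ and $\Omega$ are sparse, yet small biases from distant equations accumulate in that coefficient and can make its estimate diverge.

Section 2 describes the model and the estimators. Section 3 gives the upper and lower bounds for contrasts, Section 4 treats a single coefficient, and Section 5 concludes. Proofs are in the appendix.

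## Notation

We write $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, we write $\|M\|_{op}$, $\|M\|_F$, $\|M\|_\infty$ and $|||M|||_\infty$ for the operator, Frobenius, element-wise maximum and maximum row sum norms. The matrix $M_S$ keeps the entries indexed by $S$ and sets the others to zero. We write $Z=O_{L^p}(a)$ if $(\mathbb E|Z|^p)^{1/p}\le C_pa$ for every fixed $p$. The positive constants $c,C$ depend only on the constants in the assumptions. Limits are taken as $T\to\infty$ through even integers, and inequalities are asserted for large $T$.

## 2. Setup

### 2.1. SUR model

Consider the system

$$Y_{it}=X_{it}'\beta_i+U_{it},\qquad i\le N,\quad t\le T,$$

where $X_{it}\in\mathbb R^{K_i}$. With $X_t=\mathrm{diag}(X_{1t},\dots,X_{Nt})$, it reads $Y_t=X_t'\beta+U_t$. Define

$$W_{ij}=\frac1T\sum_tX_{it}X_{jt}',\qquad S=\{(i,j):\Omega_{ij}\ne0\},\qquad \Gamma=\Sigma\otimes\Sigma .$$

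Fix constants $\kappa>2$ and $m\ge1$.

**Assumption 2.1 (Model).**

(i) $N\le T^m$.

(ii) The regressors are nonrandom, with $K_i\le\kappa$, $\|X_{it}\|\le\kappa$, and all eigenvalues of $W_{ii}$ at least $1/\kappa$.

(iii) The $U_t$ are i.i.d. with mean zero and covariance $\Sigma$, and $\mathbb E e^{v'U_t}\le e^{\kappa\|v\|^2}$ for all $v\in\mathbb R^N$.

**Assumption 2.2 (Precision Matrix).**

(i) Each row of $\Omega$ has at most $\kappa$ nonzero entries.

(ii) $\|\Omega\|_\infty$, $|||\Sigma|||_\infty$ and $|||(\Gamma_{SS})^{-1}|||_\infty$ are at most $\kappa$.

(iii) $|||\Gamma_{S^cS}(\Gamma_{SS})^{-1}|||_\infty\le1-1/\kappa$.

The last condition is the incoherence condition of Ravikumar et al. (2011). (TCM print $\Omega\otimes\Omega$ for $\Gamma$, but the result they quote uses $\Sigma\otimes\Sigma$.) Our assumptions describe a subclass of the TCM model, which also allows growing degree, unbounded regressors, and errors that are sub-Gaussian only coordinate by coordinate. Our lower bounds therefore apply to their model. Our upper bounds are claimed for the subclass only.

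### 2.2. Estimators

For a positive definite weight matrix $\Theta$, let

$$A_\Theta=\frac1T\sum_tX_t\Theta X_t',\qquad \widehat\beta(\Theta)=A_\Theta^{-1}\frac1T\sum_tX_t\Theta Y_t .$$

Then $\widehat\beta_{GLS}=\widehat\beta(\Omega)$. Let $\widehat\Sigma=T^{-1}\sum_t\widehat U_t\widehat U_t'$, where $\widehat U_t$ is the vector of OLS residuals. The FGLasso estimator is $\widehat\beta(\widehat\Omega_{gl})$, where $\widehat\Omega_{gl}$ solves

$$
\min_{\Theta>0}\Big\{\mathrm{tr}(\Theta M)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\}\tag{2}
$$

with $M=\widehat\Sigma$.

**Assumption 2.3 (Penalty).** The penalty is nonrandom and satisfies $C_0\sqrt{\log T/T}\le\lambda\le T^{-1/\kappa}$, where $C_0=C_0(\kappa,m)$ is fixed after Lemma A.1.

A *plug-in estimator* is an estimator $\widehat\beta(\psi(\widehat\Sigma_S))$, where $\psi$ is any measurable map into the positive definite matrices. The map may depend on $X$ and $S$, and its values need not be sparse. For a nonrandom unit vector $b$, we measure the distance from GLS by

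$$\mathcal D_b(\Theta)=\sqrt T\,b'\big(\widehat\beta(\Theta)-\widehat\beta_{GLS}\big).$$

## 3. Asymptotic Limits of the FGLasso Estimator

### 3.1. Properties of $\widehat\Omega_{gl}$

We use the following deterministic consequence of Lemmas 3–6 of Ravikumar et al. (2011).

**Lemma 3.1 (Ravikumar et al., 2011).** *Let Assumption 2.2 hold and $0<\lambda\le c(\kappa)$. Let $M$ be positive semidefinite with $\|M-\Sigma\|_\infty\le\lambda/(8\kappa)$. Then (2) has a unique solution $\Theta$. It vanishes outside $S$ and satisfies $\|\Theta-\Omega\|_\infty\le3\kappa\lambda$. Moreover, $\Theta^{-1}=M+\lambda Z$, where $Z$ is a subgradient of $\sum_{i\neq j}|\Theta_{ij}|$ at $\Theta$.*

By Lemma A.1, this applies to $M=\widehat\Sigma$ with probability tending to one. In that event, $\widehat\Omega_{gl}$ minimizes (2) among matrices supported on $S$, and this restricted problem involves only $\widehat\Sigma_S$. Hence FGLasso coincides with a plug-in estimator with probability tending to one.

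### 3.2. Upper and lower bounds for contrasts

We call the errors *symmetric* if $U_t$ and $-U_t$ have the same distribution.

**Proposition 3.1 (Convergence Rates).** *Let Assumptions 2.1–2.3 hold and $\|b\|=1$.*

*(i) $\mathcal D_b(\widehat\Omega_{gl})=O_p(\lambda+\sqrt{N/T})$.*

*(ii) Suppose $N=O(T^2)$. If the errors are symmetric or every equation has an intercept, then $\mathcal D_b(\widehat\Omega_{gl})=O_p(\lambda+\sqrt N/T)$.*

*(iii) If the errors are Gaussian, then $\mathcal D_b(\widehat\Omega_{gl})=O_p(\lambda)$.*

The first two rates have a common origin. Each observation affects the weights that are applied to it, and this can change its weighted error by an amount of order $\sqrt N/T$. In (i) these $T$ changes can share a sign. In (ii) they average out, but they still contribute variance.

The lower bounds use two designs. Every equation contains a regressor $z_t$. The *long* equations also contain a regressor $x_t$, and the *short* equations do not. The errors involve a sign $s_t$ that is common to all equations and independent of all other shocks.

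- **Design 1:** $z_t=(-1)^t$, $x_t=1$ and $s_t=1$.
- **Design 2:** $z_t=1$, $x_t=(-1)^t$, and the $s_t$ are i.i.d. uniform on $\{-1,1\}$.

In Design 2, every equation has an intercept, and $s_t$ determines the direction of skewness in period $t$.

**Proposition 3.2 (Lower Bound for Plug-in Estimators).** *Let $k\in\{1,2\}$, $N\le T^m$ and $N/T^{k-1}\to\infty$. There are a unit vector $b$ and a family $\mathcal P$ of models with Design $k$ such that*

$$
\inf_\psi\sup_{P\in\mathcal P}P\Big(|\mathcal D_b(\psi(\widehat\Sigma_S))|\ge c\min\big\{1,\sqrt{N/T^k}\big\}\Big)\ge\frac13
$$

*for large $T$ and an absolute constant $c>0$. The models share the same $X$ and $S$ and satisfy Assumptions 2.1 and 2.2 with an absolute constant $\kappa$. For $k=2$, their errors are symmetric.*

We say that FGLasso is *equivalent to GLS on a class* if $\mathcal D_b(\widehat\Omega_{gl})\xrightarrow{p}0$ for every sequence of models in the class and every sequence of unit vectors $b$. The two propositions give our main theorem.

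**Theorem 3.1 (Sharp Growth Conditions).** *Fix $m$, a sufficiently large $\kappa$, a sequence $N=N_T\le T^m$, and penalties satisfying Assumption 2.3. Consider the class of models satisfying Assumptions 2.1 and 2.2.*

*(i) FGLasso is equivalent to GLS on the whole class if and only if $N/T\to0$.*

*(ii) It is equivalent to GLS on the subclass with symmetric errors if and only if $N/T^2\to0$. The same holds for the subclass with an intercept in every equation, and for the intersection of the two subclasses.*

*(iii) It is equivalent to GLS on the subclass with Gaussian errors.*

*Whenever equivalence holds, $\sqrt T\,b'(\widehat\beta_{FGLasso}-\beta)/(b'A_\Omega^{-1}b)^{1/2}\Rightarrow N(0,1)$.*

Proposition 3.2 does not extend to all estimators, as sample splitting in the manner of Schick (1986) shows. In Designs 1 and 2 with $T$ divisible by four, GLS is the average of the two half-sample GLS estimators. Replace $\Omega$ in each half by the graphical lasso computed from the other half, with a penalty satisfying Assumption 2.3 for $T/2$. Conditioning on the weights and using (A.1) below, the scaled contrast changes by only $O_p(\lambda)$.

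## 4. A Single Coefficient

The contrast in Proposition 3.2 averages over many equations. We now show that nearly the same failure occurs for one coefficient.

### 4.1. Tree design

Take a complete $d$-ary tree of depth $L$, with vertex set $\mathcal V$ and root $o$. Assign a long equation to each vertex $v$. Assign a short equation to each edge $e=(v,v')$, where $v'$ is a child of $v$. The errors are

$$
U_{vt}=s_t\epsilon_{vt},\qquad U_{et}=s_t\Big(\epsilon_{et}+\frac{\epsilon_{vt}}{3\sqrt d}-\frac{\epsilon_{v't}}{3}\Big).\tag{3}
$$

All shocks are independent. A vertex shock equals $2$ with probability $1/5$ and $-1/2$ otherwise, so its first three moments are $0$, $1$ and $3/2$. All other shocks are uniform on $\{-1,1\}$.

Given $N$, we take $L$ as large as possible, so that $N\le4d^{L+1}$. Any remaining equations are short, with errors $s_t\epsilon_{it}$. The parameter of interest is the coefficient $\beta_o^x$ of $x_t$ in the root equation.

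### 4.2. Results

**Theorem 4.1 (Failure for a Single Coefficient).** *Fix $m$ and $\varepsilon>0$, and let $N\to\infty$ with $N\le T^m$. For a sufficiently large constant $d$, model (3) satisfies Assumptions 2.1 and 2.2 with $\kappa=\kappa(d)$. For every penalty satisfying Assumption 2.3, $\widehat\Omega_{gl}$ has support exactly $S$ with probability tending to one, and $\|\widehat\Omega_{gl}-\Omega\|_{op}=O_p(\lambda)$. There are nonrandom numbers $\chi\ge N^{1/2-\varepsilon}$ such that*

$$
\sqrt T\big(\widehat\beta^x_{o,FGLasso}-\widehat\beta^x_{o,GLS}\big)=
\begin{cases}
-\dfrac{\chi}{\sqrt T}\,(1+o_p(1))+o_p(1)&\text{in Design 1},\\[2mm]
-\dfrac{\chi}{T}\,(\zeta_T+o_p(1))+o_p(1)&\text{in Design 2},
\end{cases}
$$

*where $\zeta_T=T^{-1/2}\sum_tx_ts_t\Rightarrow N(0,1)$ in Design 2.*

Fix $\eta>0$ and take $\varepsilon$ small. In Design 1, the estimator is not $\sqrt T$-consistent when $N\asymp T^{1+\eta}$, and it diverges when $N\asymp T^{2+\eta}$. OLS remains $\sqrt T$-consistent throughout. Proposition 3.1(i) shows that both exponents are sharp.

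In Design 2, which has symmetric errors and intercepts, the corresponding exponents are $2+\eta$ and $3+\eta$. The first is sharp by Proposition 3.1(ii). We do not claim that the second is.

The vertex errors in (3) are uncorrelated, but they become correlated once the edge errors are partialled out. As a result, the GLS weights for the root spread over the whole tree. They have bounded Euclidean norm, while their absolute sum is nearly $\sqrt N$. In Design 1, each vertex supplies a bias of order $1/T$, and these biases have the same sign.

For fixed $\kappa$ and a penalty of the usual order, the loss of $\varepsilon$ is unavoidable.

**Proposition 4.1 (Uniform Rate).** *Let Assumptions 2.1–2.3 hold with $\lambda=O(\sqrt{\log T/T})$. For some $c=c(\kappa)>0$,*

$$\sqrt T\|\widehat\beta_{FGLasso}-\widehat\beta_{GLS}\|_\infty=O_p\big(N^{1/2-c}\log T/\sqrt T\big).$$

## 5. Conclusion

For bounded degree, the growth condition of TCM is optimal up to its logarithmic factor, and no other plug-in estimator improves on it. Under our assumptions, intercepts or symmetric errors extend the range from $N=o(T)$ to $N=o(T^2)$, and no further. Gaussian errors remove both barriers, so Gaussian simulations are a poor guide to them. We have not determined the sharp dependence on a growing degree, or the behavior under a cross-validated penalty.

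## 6. Appendix: Proof

We use the Bernstein, Hoeffding, Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities in their standard forms (Boucheron, Lugosi and Massart, 2013). Write $\ell=\log T$ and $\widetilde\Sigma=T^{-1}\sum_tU_tU_t'$.

### Lemmas

**Lemma A.1.** *Uniformly in $i,j$, we have $\widetilde\Sigma_{ij}-\Sigma_{ij}=O_{L^p}(T^{-1/2})$ and $\widehat\Sigma_{ij}-\widetilde\Sigma_{ij}=O_{L^p}(T^{-1})$. There is $C_1=C_1(\kappa,m)$ such that $\lambda_0=C_1\sqrt{\ell/T}$ satisfies $P(\|\widehat\Sigma-\Sigma\|_\infty>\lambda_0)\le T^{-20}$.*

*Proof.* Each $\widetilde\Sigma_{ij}-\Sigma_{ij}$ is an average of independent centered sub-exponential variables. Let $U_{i\cdot}\in\mathbb R^T$ collect the errors of equation $i$, and let $P_i$ project on its regressors. Then

$$T(\widehat\Sigma_{ij}-\widetilde\Sigma_{ij})=-U_{i\cdot}'P_iU_{j\cdot}-U_{i\cdot}'P_jU_{j\cdot}+U_{i\cdot}'P_iP_jU_{j\cdot}.$$

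Each $P_iU_{j\cdot}$ is a sub-Gaussian vector in a space of dimension at most $\kappa$. This gives the moment bounds. Bernstein's inequality and a union bound over $N^2\le T^{2m}$ pairs give the last claim. ∎

The proof uses only independence over $t$, the first two moments and the tail bound. It therefore also applies conditionally on $s=(s_t)$ in our examples. We set $C_0=8\kappa C_1$.

For a symmetric $M$, form $\overline M$ as follows. Truncate each entry in $S$ to the interval $[\Sigma_{ij}-\lambda_0,\Sigma_{ij}+\lambda_0]$, and replace each other entry by $\Sigma_{ij}$. Let $\mathcal G(M)$ solve (2) with input $\overline M$, and put

$$\widehat\Theta=\mathcal G(\widehat\Sigma),\qquad\widetilde\Theta=\mathcal G(\widetilde\Sigma),\qquad\Omega_\lambda=\mathcal G(\Sigma).$$

Call a symmetric $\Theta$ *regular* if it vanishes outside $S$ and $\|\Theta-\Omega\|_\infty\le3\kappa\lambda$. For regular $\Theta$, we have $\|\Theta-\Omega\|_{op}\le C\lambda$, and the eigenvalues of $\Theta$ and $A_\Theta$ lie in $[c,C]$.

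**Lemma A.2.** *The matrix $\mathcal G(M)$ is always regular, and*

$$\|\mathcal G(M_1)-\mathcal G(M_2)\|_F\le C\|(M_1-M_2)_S\|_F .$$

*Moreover, $P(\widehat\Omega_{gl}\ne\widehat\Theta)\le T^{-20}$.*

*Proof.* Regularity follows from Lemma 3.1. Let $\Theta_i=\mathcal G(M_i)$ and $\delta=\Theta_1-\Theta_2$. The first-order conditions and the monotonicity of subgradients give

$$c\|\delta\|_F^2\le\mathrm{tr}(\delta\Theta_2^{-1}\delta\Theta_1^{-1})=\mathrm{tr}\big(\delta(\Theta_2^{-1}-\Theta_1^{-1})\big)\le\mathrm{tr}\big(\delta(\overline M_2-\overline M_1)\big).$$

Truncation is 1-Lipschitz, so the inequality follows.

If $\|\widehat\Sigma-\Sigma\|_\infty\le\lambda_0$, then $\widehat\Omega_{gl}$ and $\widehat\Theta$ both vanish outside $S$. They minimize the same strictly convex function over such matrices, so they are equal. ∎

We may therefore replace $\widehat\Omega_{gl}$ by $\widehat\Theta$ throughout. For an array $u=(u_1,\dots,u_T)$ of vectors in $\mathbb R^N$, define

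$$B_\Theta(u)=A_\Theta^{-1}\sum_tX_t\Theta u_t,\qquad y_{ij}(\Theta,u)=\sum_tX_{it}u_{jt}-W_{ij}[B_\Theta(u)]_j,$$

where $[\cdot]_j$ is the block belonging to equation $j$. Then $\sqrt T(\widehat\beta(\Theta)-\beta)=B_\Theta(U/\sqrt T)$. Also, $b'B_\Theta(u)=\sum_th_t(\Theta)'u_t$ with $h_t(\Theta)=\Theta X_t'A_\Theta^{-1}b$. Since $\|X_t\|_{op}\le\kappa$, every regular $\Theta$ satisfies

$$
\|h_t(\Theta)\|\le C,\qquad\|h_t(\Theta)-h_t(\Omega)\|\le C\lambda,\qquad\|A_\Theta^{-1}b-A_\Omega^{-1}b\|\le C\lambda.\tag{A.1}
$$

**Lemma A.3.** *Let $\Theta_1,\Theta_2$ be regular. Then*

$$
\big[A_{\Theta_1}(B_{\Theta_1}(u)-B_{\Theta_2}(u))\big]_i=\sum_j(\Theta_1-\Theta_2)_{ij}\,y_{ij}(\Theta_2,u),\tag{A.2}
$$

$$
|b'B_{\Theta_1}(u)-b'B_{\Theta_2}(u)|\le\|\Theta_1-\Theta_2\|_F\;\nu(\Theta_2,u),\tag{A.3}
$$

*where*

$$\nu=\Big(\sum_{(i,j)\in S}\|[A_\Omega^{-1}b]_i\|^2\|y_{ij}\|^2\Big)^{1/2}+C\lambda\max_{(i,j)\in S}\|y_{ij}\|.$$

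*The $y_{ij}$ are uniformly sub-Gaussian, and $\nu=O_{L^p}(1)$, in each of the following cases:*

*(a) $\Theta_2$ is nonrandom and $u=U/\sqrt T$;*

*(b) $\Theta_2$ is independent of $U_r$, and $u$ has $U_r$ in one position and zeros elsewhere.*

*Proof.* The left side of (A.2) is block $i$ of $\sum_tX_t\Theta_1u_t-A_{\Theta_1}B_{\Theta_2}(u)$. This expression is linear in $\Theta_1$ and vanishes at $\Theta_1=\Theta_2$, which gives (A.2). Multiplying by $b'A_{\Theta_1}^{-1}$, applying the Cauchy–Schwarz inequality over $S$, and using (A.1) gives (A.3).

In cases (a) and (b), condition on $\Theta_2$. Each coordinate of $y_{ij}$ is then a linear form in the errors whose coefficient vector has bounded norm, so it is sub-Gaussian. The bound on $\nu$ follows because $\sum_{(i,j)\in S}\|[A_\Omega^{-1}b]_i\|^2\le C$ and $\lambda\sqrt\ell\to0$. ∎

### Proof of Proposition 3.1

**Part (i).** By (A.1), $\mathbb E\,\mathcal D_b(\Omega_\lambda)^2\le C\lambda^2$. Since $|S|\le\kappa N$, Lemmas A.1 and A.2 give $\|\widehat\Theta-\Omega_\lambda\|_F=O_p(\sqrt{N/T})$. Now apply Lemma A.3(a) with $\Theta_2=\Omega_\lambda$.

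**Part (ii).** Let $\rho=\lambda+\sqrt N/T$, which is bounded. Put $w_{tr}=(h_t(\widetilde\Theta)-h_t(\Omega))'U_r$, so that $\mathcal D_b(\widetilde\Theta)=T^{-1/2}\sum_tw_{tt}$.

*Step 1: one observation.* The matrix $\Theta^{(r)}=\mathcal G(\widetilde\Sigma-U_rU_r'/T)$ is independent of $U_r$. By Lemma A.2,

$$\|\widetilde\Theta-\Theta^{(r)}\|_F\le C\|(U_rU_r')_S\|_F/T=O_{L^p}(\sqrt N/T).$$

Lemma A.3(b) then gives $(h_t(\widetilde\Theta)-h_t(\Theta^{(r)}))'U_r=O_{L^p}(\sqrt N/T)$. By independence and (A.1), $(h_t(\Theta^{(r)})-h_t(\Omega))'U_r=O_{L^p}(\lambda)$. Thus $w_{tr}=O_{L^p}(\rho)$, uniformly in $t$, $r$ and $b$.

*Step 2: randomization.* The matrix $\widetilde\Theta$ is unchanged when the $U_t$ are permuted or their signs are changed. If the errors are symmetric, $\mathcal D_b(\widetilde\Theta)$ therefore has the law of $T^{-1/2}\sum_t\omega_tw_{tt}$, where the $\omega_t$ are i.i.d. uniform signs independent of the data.

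Suppose instead that every equation has an intercept. For each $v\in\mathbb R^N$ there is $\beta_v$ with $X_t'\beta_v=v$ for all $t$. Then $T^{-1}\sum_th_t(\Theta)'v=b'\beta_v$ for every $\Theta$, so $\sum_tw_{tr}=0$ for each $r$. Moreover, $\mathcal D_b(\widetilde\Theta)$ has the law of $T^{-1/2}\sum_tw_{t\pi(t)}$, where $\pi$ is an independent uniform permutation.

Given the data, both randomized sums have mean zero. The first has variance $T^{-1}\sum_tw_{tt}^2$. The second has variance at most $\sum_{t,r}w_{tr}^2/(T(T-1))$ (Hoeffding, 1951).

Both sums are also conditionally sub-Gaussian with scale $C\max_{t,r}|w_{tr}|$. For signs this is Hoeffding's inequality. For permutations it is the inequality of Maurey (1979): a function that changes by at most $a$ under any transposition is sub-Gaussian about its mean with scale $Ca\sqrt T$. Hence, uniformly in $b$,

$$
\|\mathcal D_b(\widetilde\Theta)\|_{L^2}\le C\rho,\qquad\|\mathcal D_b(\widetilde\Theta)\|_{L^p}\le C_pT^{2/p}\rho.\tag{A.4}
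$$

*Step 3: OLS residuals.* Apply (A.4) to the coordinate vectors, and Lemma A.3(a) to $\Omega$. Each $y_{ij}(\widetilde\Theta,U/\sqrt T)$ then has $L^2$ norm $O(1)$ and $L^p$ norm $O(T^{2/p})$. For large fixed $p$, we have $\lambda(NT^2)^{1/p}\to0$. Thus $\nu(\widetilde\Theta,U/\sqrt T)=O_p(1)$.

Lemmas A.1 and A.2 give $\|\widehat\Theta-\widetilde\Theta\|_F=O_p(\sqrt N/T)$. The claim follows from (A.3) and (A.4).

**Part (iii).** For $\tau\in[0,1]$, put $\Theta_\tau=\Omega+\tau(\widehat\Theta-\Omega)$. Then $F_{b,\tau}=\mathcal D_b(\Theta_\tau)$ is an odd function of the error array $U$. Let $\mathcal E$ be the set of arrays satisfying

$$\max_i\widehat\Sigma_{ii}\le2\kappa,\qquad\max_{(i,j)\in S}\|y_{ij}(\Omega,U/\sqrt T)\|\le C\sqrt\ell ,$$

where $C$ is large enough that $P(\mathcal E)\to1$. Let $\mathcal E_\tau$ be the subset on which $|F_{e,\tau}|\le1$ for every coordinate vector $e$. This set is symmetric, and on it $\nu(\Theta_\tau,U/\sqrt T)\le C\sqrt\ell$.

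Take $U,U^\dagger\in\mathcal E_\tau$. The diagonal bound and the bounded degree give $\|(\widehat\Sigma-\widehat\Sigma^\dagger)_S\|_F\le C\|U-U^\dagger\|_F/\sqrt T$. Change first the errors, using (A.1), and then the weights, using Lemma A.2 and (A.3). This yields

$$|F_{b,\tau}(U)-F_{b,\tau}(U^\dagger)|\le C(\lambda+\sqrt{\ell/T})\|U-U^\dagger\|_F\le C\lambda\|U-U^\dagger\|_F .$$

Extend $F_{b,\tau}$ from $\mathcal E_\tau$ to all arrays with the same Lipschitz constant, and take the odd part of the extension. The result has mean zero and agrees with $F_{b,\tau}$ on $\mathcal E_\tau$. Gaussian concentration gives

$$
P(\mathcal E_\tau,\ |F_{b,\tau}|>a)\le2e^{-ca^2/\lambda^2}.\tag{A.5}
$$

On $\mathcal E_\tau$, (A.3) gives $|F_{e,\tau+1/N}-F_{e,\tau}|\le C\lambda\sqrt{\ell/N}\le1/2$. Hence (A.5) implies

$$P(\mathcal E_\tau\setminus\mathcal E_{\tau+1/N})\le2\kappa Ne^{-c/\lambda^2}.$$

Since $\mathcal E_0=\mathcal E$, summing over $\tau=0,1/N,\dots,1-1/N$ shows that $P(\mathcal E_1)\to1$. Apply (A.5) with $\tau=1$. ∎

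### Proof of Proposition 3.2

In both designs, put $G=T^{-1/2}\sum_tx_tU_t$ and $\bar s=T^{-1}\sum_tx_ts_t$. Let $\mathcal L$ index the long equations. Since $x'z=0$, the estimated coefficients of $x$ satisfy

$$
\sqrt T\big(\widehat\beta^x(\Theta)-\beta^x\big)=\Theta_{\mathcal{LL}}^{-1}(\Theta G)_{\mathcal L}=G_{\mathcal L}+\Theta_{\mathcal{LL}}^{-1}\Theta_{\mathcal L\mathcal L^c}G_{\mathcal L^c}.\tag{A.6}
$$

*Step 1: the family.* Let $n=\lfloor\min\{N/2,c_1T^k\}\rfloor$, where $c_1$ is a small absolute constant. Form $n$ pairs of equations. In pair $i$, the short equation has i.i.d. $N(0,1)$ errors $\epsilon_{it}$. The long equation has errors

$$\theta_i\epsilon_{it}+\sigma_i\eta_{it},\qquad\eta_{it}=s_t\varphi(\epsilon_{it}),\qquad(\theta_i,\sigma_i)\in[1,2]^2 .$$

Here $\varphi$ is the cosine, standardized to have mean zero and variance one under $N(0,1)$. The $\epsilon_{it}$ are independent across pairs. The other equations are long and have independent standard normal errors.

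Given $s$, the pairs are independent, centered and sub-Gaussian. Because $\varphi$ is even, pair $i$ has covariance matrix

$$\begin{pmatrix}\theta_i^2+\sigma_i^2&\theta_i\\\theta_i&1\end{pmatrix}.$$

Thus $S$ consists of complete diagonal blocks, $\Gamma_{S^cS}=0$, and Assumptions 2.1 and 2.2 hold. In Design 2, changing the signs of $s_t$ and of all normal shocks shows that the errors are symmetric.

Let $b$ put weight $n^{-1/2}$ on the coefficient of $x$ in each pair, and let $g_i=x'\epsilon_i/\sqrt T$. By (A.6),

$$\mathcal D_b(\psi(\widehat\Sigma_S))=\sum_{i\le n}(a_i+n^{-1/2}\theta_i)g_i,$$

where the $a_i$ are functions of $\widehat\Sigma_S$.

Draw the $p_i=(\theta_i,\sigma_i)'$ independently from a fixed density whose square root is smooth and compactly supported in $(1,2)^2$. It suffices to prove the probability bound under this prior.

*Step 2: what the weights observe.* Let $Q$ project off $x$ and $z$, and let $Q_i$ project off $x$, $z$ and $\epsilon_i$. Define

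$$q_i=\frac{\eta_i'Q\epsilon_i}{\|Q\epsilon_i\|^2},\qquad r_i=\frac{\|Q_i\eta_i\|}{\sqrt T},\qquad\widehat p_i=\binom{\widehat\theta_i}{\widehat\sigma_i}=\begin{pmatrix}1&q_i\\0&r_i\end{pmatrix}p_i .$$

The three distinct entries of $T\widehat\Sigma$ for pair $i$ are

$$\|Q\epsilon_i\|^2+g_i^2,\qquad\widehat\theta_i\|Q\epsilon_i\|^2,\qquad\widehat\theta_i^2\|Q\epsilon_i\|^2+T\widehat\sigma_i^2 .$$

Write $\epsilon_i=g_ix/\sqrt T+\epsilon_i^\perp$. Let $\mathcal H$ be generated by $s$, the unpaired errors and all $(\epsilon_i^\perp,|g_i|)$. The signs $\omega_i=\mathrm{sign}(g_i)$ are i.i.d. uniform and independent of $\mathcal H$. The $a_i$ are functions of $\mathcal H$ and $(\widehat p_j)_{j\le n}$. We split $\mathcal D_b=D_1+D_2$, where

$$D_1=\sum_i(a_i+n^{-1/2}\widehat\theta_i)\,\omega_i|g_i|,\qquad D_2=-n^{-1/2}\sum_i\sigma_iq_ig_i .$$

*Step 3: the signs are nearly invisible.* Condition on $s$ and drop the index $i$ from $q,r,g,\epsilon,\eta$. Since $\|Q\epsilon\|^2\sim\chi^2_{T-2}$, moment bounds for centered sums give

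$$q=O_{L^p}(T^{-1/2}),\qquad\|(I-Q_i)\eta\|=O_{L^p}(1),\qquad r^2-1=O_{L^p}(T^{-1/2}).$$

Neither $Q\epsilon$ nor $Q_i$ depends on $g$. With $v_t=x_ts_t\varphi'(\epsilon_t)$, we therefore have

$$\partial_gq=\frac{v'Q\epsilon}{\sqrt T\|Q\epsilon\|^2}=O_{L^p}\Big(\frac{|\bar s|}{\sqrt T}+\frac1T\Big),\qquad\partial_g(r^2)=\frac{2v'Q_i\eta}{T^{3/2}}=O_{L^p}\Big(\frac1T\Big).$$

Indeed, $v'\epsilon$ is a sum of independent terms with total mean $O(T|\bar s|)$. The sum $v'\eta=\sum_tx_t\varphi(\epsilon_t)\varphi'(\epsilon_t)$ is centered. The projections change these two sums by $O_{L^p}(\sqrt T)$.

Let $q^\pm,r^\pm$ be the values at $g=\pm|g|$. The Gaussian Poincaré inequality implies $\mathbb E(f(g)-f(-g))^2\le4\mathbb Ef'(g)^2$. Hence

$$\mathbb E\big[(q^+-q^-)^2+((r^+)^2-(r^-)^2)^2\,\big|\,s\big]\le C(\bar s^2/T+T^{-2}).$$

By smoothness of the prior, the Hellinger distance between the laws of $p_i$ and $\Lambda p_i$ is at most $C\|\Lambda-I\|_F$ for any $2\times2$ matrix $\Lambda$. Outside an event of probability $O(T^{-2})$, we have $|q^\pm|\le1$ and $r^\pm\in[1/2,2]$. Consider the two laws of $\widehat p_i$ given $\mathcal H$ and $\omega_i=\pm1$. Since $\mathbb E\bar s^2=T^{1-k}$, their expected squared Hellinger distance is at most $CT^{-k}$.

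Given $\mathcal H$, compare the law of $(\omega_i,\widehat p_i)_{i\le n}$ with the law in which $\widehat p_i$ is always computed from $(q_i^+,r_i^+)$. Both are product measures, so their expected total variation distance is at most $C\sqrt{n/T^k}$. For small $c_1$, this is at most $1/20$.

Under the second law, the signs are independent of $(\widehat p_i)_{i\le n}$. Under that law, $D_1$ is therefore symmetric given $\mathcal H$, whatever $\psi$ may be.

*Step 4: the bias.* The joint law of $(\epsilon_t,(Q\epsilon)_t,\|Q\epsilon\|)$ depends on $t$ only through $Q_{tt}=1-2/T$. Gaussian integration by parts gives

$$\mathbb E[qg\mid s]=\mathbb E[\partial_gq\mid s]=\frac{c_T\bar s}{\sqrt T},\qquad c_T=\mathbb E\frac{T\varphi'(\epsilon_1)(Q\epsilon)_1}{\|Q\epsilon\|^2}\longrightarrow\mathbb E[\epsilon_1\varphi'(\epsilon_1)]\ne0 .$$

Thus $\mu=\mathbb E[D_2\mid s]=-c_T(\mathbb E\sigma_1)\,\bar s\sqrt{n/T}$, and $\mathrm{Var}(D_2\mid s)\le C/T$.

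The event $\mathcal A=\{|\bar s|\ge T^{(1-k)/2}/4\}$ has probability at least $0.8$ for large $T$. On $\mathcal A$, we have $|\mu|\ge c\sqrt{n/T^k}$. Since $n/T^{k-1}\to\infty$, Chebyshev's inequality gives $P(\mathcal A,\ |D_2-\mu|>|\mu|/2)\to0$.

By Step 3, $P(\mathcal A,\ \mu D_1\ge0)\ge0.4-0.05$. Hence, with probability at least $0.35-o(1)$ uniformly in $\psi$, the event $\mathcal A$ holds and $|D_1+D_2|\ge|\mu|/2$. ∎

### Proof of Theorem 3.1

Sufficiency follows from Proposition 3.1. If $N/T^k\not\to0$, pass to a subsequence on which this ratio is bounded below. Apply Proposition 3.2 with $\psi$ equal to the minimizer of (2) among matrices supported on $S$. This minimizer equals $\widehat\Omega_{gl}$ with probability at least $1-T^{-20}$, which proves necessity.

Finally, $\sqrt Tb'(\widehat\beta_{GLS}-\beta)=T^{-1/2}\sum_th_t(\Omega)'U_t$. The summands have bounded third moments, and the variance of the sum is $b'A_\Omega^{-1}b\ge c$. Lyapunov's theorem gives the normal limit. ∎

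### Proof of Theorem 4.1

We may assume that $\varepsilon\le1/(4m)$. Choose $d$ with $\log20/\log d<\varepsilon$. Constants may now depend on $d$.

*Step 1: the assumptions.* From (3),

$$u'\Omega u=\sum_{v\in\mathcal V}u_v^2+\sum_{e=(v,v')}\Big(u_e-\frac{u_v}{3\sqrt d}+\frac{u_{v'}}3\Big)^2+\sum_{i\text{ isolated}}u_i^2 .$$

The graph of $\Omega$ consists of isolated points and triangles $\{v,v',e\}$ joined at tree vertices. Both $\Omega$ and $\Sigma$ have bounded entries and boundedly many nonzero entries per row. Given $s_t$, the vector $U_t$ is the image of independent bounded centered shocks under a matrix of bounded operator norm, so it is sub-Gaussian. It remains to check the conditions on $\Gamma$.

Let $\delta$ be any matrix supported on $S$, not necessarily symmetric, and put $E=\Sigma\delta\Sigma$. Take $(j,k)\notin S$. If $j$ and $k$ lie in different components, then $E_{jk}=0$. Otherwise, some tree vertex $v\ne j,k$ separates them. For small $\tau$, the matrix $M=(\Omega-\tau\delta)^{-1}$ then satisfies $M_{jk}=M_{jv}M_{vk}/M_{vv}$, by the Schur complement formula. Differentiating at $\tau=0$ and using $\Sigma_{vv}=1$,

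$$E_{jk}=E_{jv}\Sigma_{vk}+\Sigma_{jv}E_{vk}-\Sigma_{jv}E_{vv}\Sigma_{vk}.$$

Since $|\Sigma_{jv}|,|\Sigma_{vk}|\le1/3$, we get $|E_{jk}|\le\frac79\|E\|_\infty$. Therefore $\|E\|_\infty=\|E_S\|_\infty$ and $\|E_{S^c}\|_\infty\le\frac79\|E_S\|_\infty$, which is Assumption 2.2(iii). Also, $\delta=\Omega E\Omega$ gives $|||(\Gamma_{SS})^{-1}|||_\infty\le|||\Omega|||_\infty^2$.

*Step 2: an explicit formula.* The nonzero entries of $\Omega$ are bounded away from zero, so every regular matrix has the sign pattern of $\Omega$. With Lemma A.2, this proves the claims about $\widehat\Omega_{gl}$.

Let $Z$ be the off-diagonal sign pattern of $\Omega$. By Lemma 3.1, $\mathcal G(M)^{-1}$ agrees with $\overline M+\lambda Z$ on $S$. For a decomposable graph, a positive definite matrix supported on $S$ can be recovered from the entries of its inverse on $S$ (Lauritzen, 1996, Section 5.3). For our graph the formula gives $\mathcal G(M)=\Phi(\overline M+\lambda Z)$, where

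$$\Phi(M)=\sum_{\text{triangles }I}(M_{II})^{-1}-\sum_i(n_i-1)M_{ii}^{-1}e_ie_i' .$$

Here $n_i$ counts the triangles containing $i$, and each inverse is padded with zeros. Each entry of $\Phi$ is thus a smooth function of boundedly many entries of $M$. In particular, $\Delta=\widehat\Theta-\Omega_\lambda$ satisfies $\|\Delta\|_\infty+\|\Delta\|_{op}\le C\lambda_0$.

Let $R$ be the inverse of $(\Omega_\lambda)_{\mathcal{VV}}$, padded with zeros. Put $\Pi=I-R\Omega_\lambda$ and $H=\Pi G$. Then $(\Omega_\lambda H)_{\mathcal V}=0$, so (A.6) gives

$$\sqrt T\big(\widehat\beta^x(\widehat\Theta)-\widehat\beta^x(\Omega_\lambda)\big)=\widehat\Theta_{\mathcal{VV}}^{-1}(\Delta H)_{\mathcal V}.$$

Put $u^{(1)}=R\Delta H$ and $u^{(2)}=R\Delta R\Delta H$. Expand the inverse in a Neumann series and use $\|H\|=O_p(\sqrt N)$. Using also (A.1) to pass from $\Omega_\lambda$ to $\Omega$, we obtain

$$
\sqrt T\big(\widehat\beta^x_o(\widehat\Theta)-\widehat\beta^x_{o,GLS}\big)=u^{(1)}_o-u^{(2)}_o+O_p(\lambda+\lambda_0^3\sqrt N).\tag{A.7}
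$$

*Step 3: the weights.* The eigenvalues of $\Omega_{\mathcal{VV}}$ lie in $[1,13/9]$, and its parent–child entries equal $-1/(9\sqrt d)$. Hence $J=I-\frac12(\Omega_\lambda)_{\mathcal{VV}}$ has nonnegative entries and norm less than one. Its parent–child entries are at least $1/(20\sqrt d)$.

On $\mathcal V$ we have $R=\frac12\sum_{k\ge0}J^k$, so $R$ has nonnegative entries. Keeping only the direct paths from the root to the leaves,

$$
\sum_vR_{ov}\ge\tfrac12d^L(20\sqrt d)^{-L}\ge cN^{1/2-\log20/\log d}.\tag{A.8}
$$

Since $\|R\|_{op}\le C$, every row sum of $R$ is at most $C\sqrt N$.

*Step 4: means.* In this step and the next, all moments are conditional on $s$. By a *standardized sum* we mean $T^{-1/2}$ times a sum over $t$ of centered variables with bounded moments, the $t$-th of which depends only on period $t$. A product of three standardized sums has mean $O(T^{-1/2})$.

The entries of $G$, $H$ and $\xi=\sqrt T(\widetilde\Sigma-\Sigma)$ are standardized sums. Each entry of $T(\widetilde\Sigma-\widehat\Sigma)$ is a sum of at most two products of two standardized sums. Let $\dot\Phi$ be the derivative of $\Phi$ at $\Sigma+\lambda Z$. Taylor's theorem gives

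$$\Delta_{ij}=T^{-1/2}\dot\Phi[\xi]_{ij}+T^{-1}q_{ij}+\text{remainder},$$

where $q_{ij}$ is a quadratic form, with bounded coefficients, in boundedly many standardized sums. The remainder has $L^4$ norm $O(T^{-3/2})$. This includes the effect of truncation, which occurs with probability at most $T^{-20}$. Consequently,

$$
\mathbb E[\Delta_{ij}H_j]=T^{-1/2}\mathbb E\big[\dot\Phi[\xi]_{ij}H_j\big]+O(T^{-3/2}),\qquad\mathbb E[\Delta_{ij}\Delta_{kl}H_l]=O(T^{-3/2}).\tag{A.9}
$$

Only the vertex shocks have nonzero third moments, and shock $v$ has loading vector $f_v=\Sigma e_v$. Hence

$$\mathbb E\big[\dot\Phi[\xi]H\big]=\tfrac32\,\bar s\sum_{v\in\mathcal V}\dot\Phi[f_vf_v']\,\Pi f_v .$$

We first evaluate the right side at $\lambda=0$. The inverse of $\Sigma+\tau f_vf_v'$ is $\Omega-\frac\tau{1+\tau}e_ve_v'$, which is supported on $S$. It therefore equals $\Phi(\Sigma+\tau f_vf_v')$, and $\dot\Phi[f_vf_v']=-e_ve_v'$.

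Also, $e_v'\Pi f_v=1-R_{vv}$. This is the variance of the linear projection of $U_{vt}$ on the edge errors. Projection on a single incident edge shows that it is at least $1/(11d)$.

For $\lambda>0$, the summand indexed by $v$ changes by $O(\lambda)$ and is supported on $\mathcal N_v=\{j:(v,j)\in S\}$. Thus, for $v\in\mathcal V$,

$$\mathbb E(\Delta H)_v=-\alpha_v\bar s/\sqrt T+O(T^{-3/2}),$$

with nonrandom $\alpha_v\in[c,C]$. Set $\chi=\sum_vR_{ov}\alpha_v$. By (A.8), $\chi\ge N^{1/2-\varepsilon}$ for large $N$. We obtain

$$
\begin{aligned}
\mathbb Eu_o^{(1)}&=-\chi\bar s/\sqrt T+O(\sqrt N\,T^{-3/2}),\\
\max_j|\mathbb Eu_j^{(1)}|&\le C\sqrt N\,(|\bar s|T^{-1/2}+T^{-3/2}),\\
|\mathbb Eu_o^{(2)}|&\le C\sqrt N\,T^{-3/2}.
\end{aligned}\tag{A.10}
$$

For the last line, let $\mathbb S$ be the indicator matrix of $S$. Since $R$ has nonnegative entries, (A.9) bounds the mean by $CT^{-3/2}e_o'R\,\mathbb S\,R\,\mathbb S\mathbf 1$, and all four matrices have bounded operator norm.

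*Step 5: variances.* We apply the Efron–Stein inequality to the $N$ independent shock series. A superscript $i$ indicates that series $i$ has been resampled. Resampling changes $G$ only on $\mathcal N_i$. By the formula for $\Phi$, it changes $\Delta$ only on $\mathcal N_i\times\mathcal N_i$. Each index belongs to at most $\kappa$ of the sets $\mathcal N_i$.

Let $\gamma$ be the largest absolute entry of $G$, $H$ and their $N$ resampled versions. Then $\mathbb E\gamma^2\le C\ell$. With $a=Re_j$,

$$u_j^{(1),i}-u_j^{(1)}=a'(\Delta^i-\Delta)H^i+a'\Delta\Pi(G^i-G).$$

The absolute value is at most $C\gamma(\lambda_0\|a_{\mathcal N_i}\|+\|(\Pi'\Delta a)_{\mathcal N_i}\|)$. Summing the squares over $i$ gives $\mathrm{Var}(u_j^{(1)})\le C\lambda_0^2\ell$ for every $j$.

Similarly, with $a=Re_o$,

$$u_o^{(2),i}-u_o^{(2)}=a'(\Delta^i-\Delta)u^{(1),i}+a'\Delta R(\Delta^i-\Delta)H^i+a'\Delta R\Delta\Pi(G^i-G).$$

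The first term has second moment at most $C\lambda_0^2\|a_{\mathcal N_i}\|^2\max_j\mathbb E(u_j^{(1)})^2$. The squares of the other two terms sum over $i$ to at most $C\lambda_0^4\gamma^2$. With (A.10), this gives

$$\mathrm{Var}(u_o^{(2)})\le C\lambda_0^2\big(\lambda_0^2\ell+N\bar s^2/T+N/T^3\big).$$

*Step 6: conclusion.* By Steps 4 and 5, the left side of (A.7) equals

$$-\frac{\chi\bar s}{\sqrt T}+O_p\Big(\lambda+\lambda_0\sqrt\ell+\lambda_0|\bar s|\sqrt{N/T}+\lambda_0^3\sqrt N\Big).$$

The first two error terms tend to zero. Since $\varepsilon\le1/(4m)$, we have $\sqrt N\le\chi T^{1/4}$. In Design 1, $\bar s=1$ and the last two terms are $o(\chi/\sqrt T)$. In Design 2, $\bar s=\zeta_T/\sqrt T$ and they are $o_p(\chi/T)$. ∎

### Proof of Proposition 4.1

We use the polynomial approximation idea of Demko, Moss and Smith (1984). For regular $\Theta$, write $A_\Theta^{-1}=C^{-1}\sum_{k\ge0}(I-A_\Theta/C)^k$, where $\|I-A_\Theta/C\|_{op}\le\vartheta<1$. A row of the $k$-th power has Euclidean norm at most $\vartheta^k$ and at most $\kappa\min\{N,\kappa^k\}$ nonzero entries. Choose $c\in(0,1/2)$ with $\vartheta\kappa^c<1$. Then

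$$|||A_\Theta^{-1}|||_\infty\le C\sum_k\vartheta^kN^{1/2-c}\kappa^{ck}\le CN^{1/2-c}.$$

Apply (A.2) with $\Theta_1=\widehat\Theta$, $\Theta_2=\Omega$ and $u=U/\sqrt T$. Its right side is $O_p(\lambda\sqrt\ell)$ uniformly in $i$, which proves the claim. ∎

## References

Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. *Journal of Business & Economic Statistics* 14, 353–366.

Bai, J., Choi, S. H. and Liao, Y. (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. *Empirical Economics* 60, 309–326. arXiv:1910.09004.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

Fan, Q., Han, X., Pan, G. and Jiang, B. (2020). Large system of seemingly unrelated regressions: a penalized quasi-maximum likelihood estimation perspective. *Econometric Theory* 36, 526–558.

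Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 558–566.

Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association* 62, 141–142.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris* 288, 679–681.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5, 935–980.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14, 1139–1151.

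Tan, L., Chiong, K. X. and Moon, H. R. (2018). Estimation of high-dimensional seemingly unrelated regression models. arXiv:1811.05567.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* 57, 348–368.
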